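# Pseudo-Wigner Matrices with Prescribed Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-Wigner matrix can be built by writing a random codeword of a dual BCH code into the upper triangle of a symmetric $N\times N$ sign matrix. We ask how the spectrum depends on where the symbols are written. For designed distance 3, the nonzero codewords are the shifts of one Golomb sequence. Fix $j$ and assign a law of mean zero and variance at most one to each value of the first $j$ bits of the seed. We prove that a single placement of the symbols gives almost every shift approximately the spectrum assigned to its seed. It follows that the possible limits in distribution of the spectral measure are exactly the random laws of mean zero and variance at most one. For designed distances 5 and 7, we find placements that keep half of the codewords away from the semicircular law. The results hold for all large $N$ if one may choose which distinct symbols to use. They hold for reorderings of the first $N(N+1)/2$ symbols when these make up a fraction $1-o(1)$ of the codeword.

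## I. Introduction

The spectrum of a large symmetric matrix of independent random signs follows Wigner's semicircular law [1]. In simulations, the independent signs are replaced by the output of a generator with a short seed. A classical generator is the linear-feedback shift register, which produces Golomb sequences, also called m-sequences [2]. Its output is one-dimensional, so the user must also decide which symbol goes to which entry.

Soloveychik, Xiang and Tarokh [3] introduced $r$-independent pseudo-Wigner ensembles and constructed them from dual BCH codes. They bound the distance to the semicircular law in terms of $r$ alone, and they allow the upper triangle to be filled in an arbitrary order. Their bound gives convergence when the designed distance grows with $N$. Their experiment uses a Golomb sequence, for which the bound gives no information, and still shows a semicircle. This suggests the question studied here: *for a fixed designed distance, which spectra can be obtained by changing only the placement of the symbols?*

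The closest earlier result we know is due to Löwe and Schubert [4]. They showed that a Markov chain can give the semicircular law when written along the diagonals and fail to give it when written along the rows. Their example relies on correlations between neighboring symbols, whereas the symbols of a dual BCH codeword are pairwise independent. Random placements are known to favor the semicircle [5], [6]. A circulant construction from Golomb sequences was proposed in [7]; see [8] for objections to its proofs. When the rows of a matrix are independent codewords, dual distance 5 already yields the classical limiting laws [9], [10]. In our setting one codeword fills the whole matrix.

A placement has to serve many matrices at once. The shifts of a Golomb sequence give about $N^2$ sign matrices. Together with the all-ones matrix they form a group under the entrywise product, and no two positions may carry the same symbol. One might expect these constraints to restrict the spectra, or at least to relate the spectra of different shifts.

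This paper makes three contributions. First, we show that the spectra can be prescribed independently on any fixed number of classes of shifts. Second, we determine all limits in distribution of the spectral measure of the Golomb ensemble. Third, we show that the placement still matters for designed distances 5 and 7, where the entries are 4-independent and 6-independent.

The construction borrows several ideas. Building sign matrices from rank-one products of rows of a Hadamard matrix is Kharaghani's method [11]. Nikiforov [12] used it to obtain sign matrices with special spectra, and a related device underlies Steiner frames [13]. Our quadratic kernels come from the standard constructions of mutually unbiased bases [14], [15]. Encoding a product of bits by a triangular linear system is in the spirit of Valiant [16]. The packing step uses Kahn's form of the Frankl–Rödl–Pippenger theorem [17].

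Section II sets the notation. Section III states the results for Golomb sequences, and Section IV gives the construction. Section V treats designed distances 5 and 7, and Section VI concludes. The two longer proofs are in the appendices.

## II. Notation

We write $\operatorname{Tr}$ for the trace of a matrix and $\operatorname{tr}$ for the absolute trace of a finite field. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $[k]=\{1,\dots,k\}$.

**Spectral measures.** For a real symmetric matrix $X$, let $\mu_X$ be the empirical distribution of its eigenvalues. We scale sign matrices by $1/\sqrt N$, which is twice the scale of [3]. The semicircular law $\mu_{sc}$ then has variance one. Put

$$\mathcal M=\Big\{\mu:\ \int x\,d\mu=0,\ \int x^2\,d\mu\le1\Big\}.$$

We use the Wasserstein distance $W(\mu,\nu)=\int|F_\mu-F_\nu|\,dx$, where $F_\mu$ is the distribution function. The probability measures of second moment at most one form a compact set, on which $W$ metrizes weak convergence. The subset $\mathcal M$ is closed. For symmetric matrices of order $k$, Lidskii's theorem [18] gives

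$$W(\mu_X,\mu_Y)\le k^{-1}\|X-Y\|_*\le k^{-1/2}\|X-Y\|_F.\tag{1}$$

**Dual BCH codes.** Let $L=N(N+1)/2$. As in [3], let $m$ be the least integer with $n=2^m-1\ge L$. Fix a primitive element $\alpha\in GF(2^m)$. The dual of the primitive narrow-sense BCH code of designed distance $\delta=2t+1$ consists of the words $c_i=c(\alpha^i)$, $0\le i<n$, where

$$c(z)=\operatorname{tr}(\gamma_1z+\gamma_3z^3+\dots+\gamma_{2t-1}z^{2t-1}),\qquad \gamma_i\in GF(2^m).\tag{2}$$

Independent uniform coefficients give a uniform codeword, and any $\delta-1$ of its symbols are independent uniform bits [19]. For $\delta=3$ this is the simplex code. Its words are the $GF(2)$-linear functionals on $GF(2^m)$, and the nonzero ones are the shifts of a Golomb sequence with seed $(c_0,\dots,c_{m-1})$.

## III. Placements and Their Spectra

### A. Placements and Orderings

**Definition 1.** A *placement* is an injection $\pi$ from the positions $\{(i,l):1\le i\le l\le N\}$ to $GF(2^m)\setminus\{0\}$. It assigns to a codeword $c$ the symmetric matrix

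$$B_\pi(c)_{il}=N^{-1/2}(-1)^{c(\pi(i,l))},\qquad i\le l.$$

An *ordering* is a placement with image $\{1,\alpha,\dots,\alpha^{L-1}\}$.

Every placement gives a $(\delta-1)$-independent pseudo-Wigner ensemble. The orderings give exactly the ensembles constructed in [3]. We call a sequence of sizes $N\to\infty$ *full* if $L/n\to1$. An example is the largest admissible $N$ for each $m$. Along a full sequence the two notions are interchangeable.

**Lemma 1.** *For every placement $\pi$ there is an ordering $\pi'$ such that $W(\mu_{B_\pi(c)},\mu_{B_{\pi'}(c)})\le\sqrt{8(n-L)}/N$ for all $c$.*

*Proof.* At most $n-L$ values of $\pi$ lie outside $\{1,\dots,\alpha^{L-1}\}$. Replace them by the unused elements of this set. At most $2(n-L)$ entries change, each by at most $2/\sqrt N$. Now apply (1). ∎

The next lemma describes what a random choice does.

**Lemma 2.** *Let $\delta\ge3$. Fix a placement on some of the positions, and complete it by a uniformly random injection into a fixed, large enough set of unused nonzero elements. Let $c$ be an independent uniform codeword. Let $Y$ agree with $B_\pi(c)$ on the fixed positions and have independent uniform entries $\pm N^{-1/2}$ elsewhere in the upper triangle. There is a coupling with $\mathbb E\,W(\mu_{B_\pi(c)},\mu_Y)\le\sqrt{8/N}$.*

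*Proof.* In either matrix the signs on the remaining positions are pairwise independent and centered. Their sum therefore has mean absolute value at most $\sqrt L\le N$. Given $c$ and this sum, the signs are uniformly arranged. Sort both lists of signs and apply the same random permutation to them. The expected number of disagreements is at most $N$. The claim follows from (1) and Jensen's inequality. ∎

Taking no fixed positions shows that most placements, and most orderings, give the semicircular law for most codewords. This is a version of Chatterjee's theorem on exchangeable entries [5].

### B. The Spectra of the Golomb Ensemble

**Theorem 1.** *Let $\delta=3$. Fix an integer $j\ge0$, a number $\varepsilon>0$, and a law $\mu_b\in\mathcal M$ for every $b\in GF(2)^j$. For all large $N$ there is a placement $\pi$ such that*

$$W\big(\mu_{B_\pi(c)},\,\mu_{(c_0,\dots,c_{j-1})}\big)\le\varepsilon$$

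*for all but a fraction $O(N^{-1/2})$ of the codewords $c$. The implied constant depends only on the fixed data. Along a full sequence, $\pi$ can be taken to be an ordering.*

*Proof.* The proof is given in Section IV. ∎

**Theorem 2.** *Let $\delta=3$, let $c$ be a uniform codeword, and let $\nu$ be a random probability measure on $\mathbb R$. There are placements $\pi_N$ such that $\mu_{B_{\pi_N}(c)}$ converges in distribution to $\nu$, in the weak topology, if and only if $\nu\in\mathcal M$ almost surely. The same holds for orderings along any full sequence.*

*Proof.* The spectral measure of a scaled sign matrix has second moment one and mean at most $N^{-1/2}$ in absolute value. It lies within $N^{-1/2}$ of the closed set $\mathcal M$, which proves necessity.

Conversely, $\mathcal M$ is compact. The distribution of $\nu$ is therefore a weak limit of uniform distributions on lists of $2^j$ points of $\mathcal M$. The word $(c_0,\dots,c_{j-1})$ is uniform on $GF(2)^j$ when $j\le m$. Apply Theorem 1 to these lists, letting $j\to\infty$ and $\varepsilon\to0$ slowly enough with $N$. ∎

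In particular, every $\mu\in\mathcal M$ occurs as a limit in probability. If $\mu$ has no atoms, the convergence also holds in the Kolmogorov distance used in [3].

The group structure gives a statement that does not mention codes.

**Corollary 1.** *For any $\mu,\mu',\mu''\in\mathcal M$ there are symmetric $\pm1$ matrices $A_N,A_N'$ such that $A_N$, $A_N'$ and their entrywise product, all scaled by $N^{-1/2}$, have limiting spectra $\mu$, $\mu'$ and $\mu''$.*

*Proof.* Use Theorem 1 with $j=2$, assigning these laws to $10$, $01$ and $11$. Choose $c$ and $c'$ independently and uniformly among the words starting with $10$ and $01$. With probability $1-O(N^{-1/2})$, none of $c,c',c+c'$ is exceptional. Now let $\varepsilon\to0$ slowly. ∎

## IV. The Construction

We work with small matrices that depend on $b$ in the same way as $B_\pi(c)$ depends on $c$.

**Definition 2.** A *modulated matrix* is a family $X(b)$, $b\in GF(2)^j$, of real symmetric matrices with zero diagonal and entries

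$$X(b)_{uv}=X_{uv}(-1)^{b\cdot g_{uv}},\qquad g_{uv}=g_{vu}\in GF(2)^j.$$

It is *normalized* if $\mu_{X(b)}$ has second moment one. It is a *modulated graph* if all $X_{uv}\in\{0,1\}$.

We show that a modulated matrix can reproduce the spectra of any family of sign matrices. We then replace its real entries by zeros and ones, and pack many copies of the resulting graph into a placement.

### A. Quadratic Kernels

**Definition 3.** A *kernel* over a finite field $K$ is a family $(M_\lambda)_{\lambda\in K}$ of real matrices of a common order $D$, with $M_0=I$ and $M_{-\lambda}=M_\lambda^T$. It has *weight $w\in\mathbb R$ on a fraction $p$* if there are $pD$ nonzero orthogonal complex vectors $h$, each with an additive character $\chi_h$ of $K$, such that

$$M_\lambda h=w\,\chi_h(\lambda)\,h\qquad\text{for all }\lambda\ne0.$$

Kernels let us multiply selected entries of a matrix by $w$.

**Lemma 3.** *Let $Y$ be real symmetric of order $k$ with zero diagonal. For $l\in[r]$, let $M^l$ be a kernel over $K_l$ of weight $w_l$ on a fraction $p_l$, and let $\lambda_l:[k]\to K_l$. Define a block matrix $\widetilde Y$ and a $k\times k$ matrix $Y'$ by*

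$$\widetilde Y_{uv}=Y_{uv}\bigotimes_{l}M^l_{\lambda_l(u)-\lambda_l(v)},\qquad Y'_{uv}=Y_{uv}\prod_{l:\ \lambda_l(u)\ne\lambda_l(v)}w_l.$$

*Then $\widetilde Y$ is symmetric with zero diagonal. Moreover, $\mu_{\widetilde Y}=p\mu_{Y'}+(1-p)\nu$, where $p=\prod p_l$ and $\nu$ is a probability measure.*

*Proof.* The first assertion is immediate. Let $h=h_1\otimes\dots\otimes h_r$, with each $h_l$ as in Definition 3. The space $\mathbb C^k\otimes h$ is invariant under $\widetilde Y$. On it $\widetilde Y$ acts as $UY'U^*$, where $U$ is the diagonal unitary matrix with entries $\prod_l\chi_{h_l}(\lambda_l(u))$. These spaces are mutually orthogonal and account for a fraction $p$ of the dimension. ∎

We use two kinds of maps $\lambda_l$, both available when $|K_l|\ge k$. An injective map multiplies every off-diagonal entry by $w_l$. A map that *merges* a pair $e=\{u,v\}$, and identifies no other points, does the same except at $e$.

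**Lemma 4.**

*(a) Let $q$ be an odd prime and $\sigma=\pm1$. There is a kernel over $GF(q)$ of weight $\sigma q$ on a fraction $1-1/q$. For $\lambda\neq0$, its matrix $M_\lambda$ has entries $0,1$, with $q^2$ ones in each row.*

*(b) Let $s$ be odd, $j\ge1$ and $b^*\in GF(2)^j$. There are kernels $M(b)$ over $GF(2^s)$, of a common order, with weight $-1$ if $b=b^*$ and weight $+1$ otherwise, on a fraction $1$. Each entry of $M_\lambda(b)$ is a constant times a character of $b$.*

*Proof.* Let $\psi$ be a nontrivial additive character of $K$. Let $f$ be a quadratic form whose polar form $\beta(x,y)=f(x+y)-f(x)-f(y)$ is nondegenerate. Since $f(y)/\lambda+\beta(y,\xi)=f(y+\lambda\xi)/\lambda-\lambda f(\xi)$, for $t,\lambda\neq0$ we have

$$\sum_y\psi\big(tf(y)/\lambda+t\beta(y,\xi)\big)=\psi(-t\lambda f(\xi))\sum_y\psi\big(tf(y)/\lambda\big).\tag{3}$$

(a) On $K^2$ take $f(y)=y_1y_2$ if $\sigma=1$, and the norm form of $GF(q^2)$ if $\sigma=-1$. The norm takes each nonzero value $q+1$ times. In both cases $\sum_y\psi(tf(y))=\sigma q$ for every $t\neq0$.

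Index the matrices by $K^2\times K$. For $\lambda\ne0$, let $M_\lambda$ have a one at $((x,z),(x',z'))$ exactly when

$$z-z'=f(x-x')/\lambda.$$

Then $M_{-\lambda}=M_\lambda^T$, and each row has $q^2$ ones. The $(q-1)q^2$ vectors

$$h_{t,\xi}(x,z)=\psi(-tz-t\beta(x,\xi)),\qquad t\ne0,$$

are distinct characters and hence orthogonal. By (3), $M_\lambda h_{t,\xi}=\sigma q\,\psi(-t\lambda f(\xi))\,h_{t,\xi}$.

(b) Let $\psi=(-1)^{\operatorname{tr}}$ and $e_i=1+b_i+b_i^*\in GF(2)$. For $z=(x_0,\dots,x_j,y_0,\dots,y_j)\in K^{2j+2}$ put

$$f_b(z)=x_0^2+y_j^2+x_0y_0+\sum_{i=1}^jx_i(y_i+e_iy_{i-1}).$$

The polar form pairs $x$ with $y$ through a unitriangular matrix, so it is nondegenerate.

We compute $\sum_z\psi(tf_b(z))$ for $t\ne0$, using $\psi(tx_0^2)=\psi(\sqrt t\,x_0)$. Summation over $x_0$ forces $y_0=t^{-1/2}$. Summation over $x_i$ forces $y_i=e_iy_{i-1}$. Hence $ty_j^2=\prod_i e_i$, which is one exactly when $b=b^*$. Since $s$ is odd, $\psi(1)=-1$. The sum is therefore $-|K|^{j+1}$ for $b=b^*$ and $|K|^{j+1}$ otherwise.

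For $\lambda\ne0$ set

$$M_\lambda(b)_{zz'}=|K|^{-j-1}\psi\big(f_b(z+z')/\lambda\big).$$

These matrices are symmetric. By (3), the characters $z\mapsto\psi(\beta(z,\xi))$ form a basis as in Definition 3, with the stated weight. Finally, $\operatorname{tr}(f_b(z)/\lambda)$ is an affine function of $b$. ∎

### B. From Sign Matrices to Modulated Matrices

**Lemma 5.** *Let $j\ge1$. Let $S(b)$, $b\in GF(2)^j$, be arbitrary symmetric matrices of order $k\geq2$ with zero diagonal and off-diagonal entries $\pm(k-1)^{-1/2}$. There is a normalized modulated matrix $X$ with $\mu_{X(b)}=\mu_{S(b)}$ for every $b$.*

*Proof.* Let all off-diagonal entries of $Y$ equal $(k-1)^{-1/2}$, and choose an odd $s$ with $2^s\ge k$. For each $b^*$ and each pair $e$ with $S(b^*)_e<0$, use the kernel of Lemma 4(b) twice in Lemma 3. Use it once with an injective map and once with a map merging $e$.

Together these two factors change the sign at $e$ when $b=b^*$, and change nothing else. Thus $Y'=S(b)$ and $p=1$. The entries of $\widetilde Y$ are constants times characters of $b$, so we may take $X(b)=\widetilde Y$. ∎

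### C. From Modulated Matrices to Graphs

**Lemma 6.** *Let $X$ be a normalized modulated matrix and $\varepsilon>0$. There are modulated graphs $\Gamma_1,\Gamma_2,\dots$ with increasing average degrees $d_i\to\infty$, such that $d_{i+1}/d_i\to1$ and*

$$W\big(\mu_{\Gamma_i(b)/\sqrt{d_i}},\,\mu_{X(b)}\big)\le\varepsilon\qquad\text{for all }i,b.$$

*Proof.* Let $k$ be the order of $X$, and let $R$ be large. For each pair $e\subset[k]$ choose $w_e=\sigma_eq_e$, with $\sigma_e=\pm1$ and $q_e$ prime, so that $R/w_e\to X_e$ as $R\to\infty$. This is possible because the ratio of consecutive primes tends to one. If $X_e=0$, take $q_e\ge R^2$. Let $q_0\ge R$ be a prime, and choose the sign of $w_0=\pm q_0$ so that

$$C=w_0\prod_ew_e>0.$$

Apply Lemma 3 to the matrix with off-diagonal entries $Y_e=(-1)^{b\cdot g_e}$, using the kernels of Lemma 4(a). Take one kernel of weight $w_e$ merging $e$ for each pair $e$, and one of weight $w_0$ with an injective map. The result $\Gamma(b)=\widetilde Y$ is a modulated graph. Also $Y'=CZ(b)$, where

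$$Z(b)_e=(-1)^{b\cdot g_e}/w_e.$$

Each row of the block of $\Gamma$ belonging to $e$ has $(C/w_e)^2$ nonzero entries. The average degree is therefore $d=C^2\operatorname{Tr}(Z(b)^2)/k$. Hence

$$Y'/\sqrt d=Z(b)\big/\sqrt{\operatorname{Tr}(Z(b)^2)/k}.$$

This matrix does not depend on $q_0$, and it tends to $X(b)$ as $R\to\infty$.

The spectral measures of $\Gamma(b)/\sqrt d$ and $Y'/\sqrt d$ both have second moment one. So does the remaining measure $\nu$ of Lemma 3, after the same scaling. It follows that

$$W\big(\mu_{\Gamma(b)/\sqrt d},\mu_{Y'/\sqrt d}\big)\le2(1-p)\le\frac2{q_0}+\sum_e\frac2{q_e}.$$

Fix $R$ large enough, and let $q_0$ run through the consecutive primes above $R$. Since $d$ is a constant multiple of $q_0^2$, the lemma follows. ∎

### D. From Graphs to Placements

**Lemma 7.** *Let $\delta=3$ and $0<\eta<1$. Let $\Gamma$ be a modulated graph of average degree $d>0$. Suppose that $N$ is large enough and that a power of two $Q$ satisfies $(1-\eta)N\le dQ^2\le N$. There is a placement $\pi$ such that*

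$$W\big(\mu_{B_\pi(c)},\,\mu_{\Gamma(b)/\sqrt d}\big)\le4\sqrt\eta,\qquad b=(c_0,\dots,c_{j-1}),$$

*for all but a fraction $1/Q$ of the codewords.*

*Proof.* Each edge of $\Gamma$ becomes a rank-one block of order $Q$. The details are in Appendix A. ∎

**Proposition 1.** *Let $\delta=3$, let $X$ be a normalized modulated matrix, and let $\varepsilon>0$. For all large $N$ there is a placement with $W(\mu_{B_\pi(c)},\mu_{X(b)})\le\varepsilon$, where $b=(c_0,\dots,c_{j-1})$, for all but a fraction $O(N^{-1/2})$ of the codewords.*

*Proof.* Take the graphs of Lemma 6 with precision $\varepsilon/2$, and choose $\eta<1$ with $4\sqrt\eta\le\varepsilon/2$. After discarding finitely many graphs, $d_i\ge(1-\eta)d_{i+1}$ for all $i$. Given a large $N$, choose a power of two $Q$ with $d_1\le N/Q^2<4d_1$. Let $i$ be the largest index with $d_i\le N/Q^2$. Then Lemma 7 applies to $\Gamma_i$. Only finitely many indices $i$ occur, and $1/Q\le2\sqrt{d_1/N}$. ∎

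### E. Proof of Theorem 1

We use Proposition 1 twice.

First fix $\mu\in\mathcal M$. Let $x_1\le\dots\le x_k$ be the averages of its quantile function over $k$ equal subintervals of $[0,1]$. Then $\sum x_i=0$ and $\sum x_i^2\le k$, and the empirical distribution of the $x_i$ tends to $\mu$ in $W$.

Replace $x_1,x_k$ by $x_1-s,x_k+s$, where $s\geq0$. Since $x_1\le0\le x_k$, the sum of squares grows by at least $2s^2$. It thus equals $k$ for some $s\le\sqrt k$, and the change costs at most $2/\sqrt k$ in $W$. By the Schur–Horn theorem, the resulting numbers are the eigenvalues of a real symmetric matrix with zero diagonal.

This matrix is a normalized modulated matrix with $j=0$. Apply Proposition 1 and take one nonexceptional codeword. We obtain scaled sign matrices, of every large order, whose spectra approximate $\mu$ to any fixed precision.

Do this for each of the laws $\mu_b$, with a common large order $k'$. Set the diagonals to zero and rescale. By (1), this moves the spectra by $O(1/\sqrt{k'})$. We obtain matrices $S(b)$ as in Lemma 5 with $W(\mu_{S(b)},\mu_b)\le\varepsilon/2$.

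Lemma 5 turns them into one normalized modulated matrix. For $j=0$, the single matrix $S$ already is one. A second application of Proposition 1, with precision $\varepsilon/2$, gives the placement. The assertion about orderings follows by starting from a smaller $\varepsilon$ and applying Lemma 1. ∎

## V. Designed Distances Five and Seven

For $\delta=5,7$ the functions (2) are quadratic over $GF(2)$. One large structured block then suffices to change the spectrum.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For $\delta\in\{5,7\}$ and all large $N$, some placement $\pi$ satisfies*

$$W(\mu_{B_\pi(c)},\mu_{sc})\ge\varepsilon_0$$

*for at least half of the codewords. Along a full sequence, $\pi$ can be taken to be an ordering.*

*Proof.* The proof compares fourth and sixth moments and is given in Appendix B. ∎

Thus dual distance 5, which suffices in the models of [9], [10], does not suffice when a single codeword fills the matrix. Neither does dual distance 7.

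## VI. Conclusions

The mean and the variance are the only restrictions on the limiting spectrum of a Golomb ensemble with a free placement. The spectra of finitely many classes of shifts can even be chosen independently. A semicircle observed in such an ensemble therefore depends on the placement as well as on the sequence. The placement also matters for designed distances 5 and 7.

Our results are asymptotic, and the placements come from an existence theorem. We do not determine the spectrum of the row-by-row ordering, or the possible spectra of orderings when $L/n$ stays away from one. For $\delta\ge9$ the codewords are no longer all quadratic. We do not know whether some fixed designed distance forces the semicircular law for every placement.

## Appendix A: Proof of Lemma 7

We use the following form of the Frankl–Rödl–Pippenger theorem.

**Lemma 8** (Kahn [17]). *For every $r\ge2$ and $\varepsilon>0$ there is $\zeta>0$ with the following property. Give nonnegative weights, of total $\tau$, to the edges of an $r$-uniform hypergraph. Suppose that the edges through any vertex have total weight at most $1$, and that those through any two distinct vertices have total weight at most $\zeta$. Then there are at least $(1-\varepsilon)\tau$ pairwise disjoint edges.*

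**Coordinates.** Let $V$ and $E$ be the vertex and edge sets of $\Gamma$, so that $d=2|E|/|V|$. Put $F=GF(Q)$, $P=\lfloor dQ\rfloor$ and $\rho=dQ^2/N$. Index $PQ\le N$ of the rows by $[P]\times F$.

Identify $GF(2^m)$, as a binary vector space, with $F\times F\times T$. Here $T$ is a binary coordinate space of size

$$|T|=2^m/Q^2\ge P^2/2.$$

Choose the identification so that $1,\alpha,\dots,\alpha^{j-1}$ are the first $j$ unit vectors of $T$. We regard the $g_{uv}$ as elements of their span.

**Packing.** A *copy* of $\Gamma$ is a choice of $(i_u,\lambda_u,t_u)\in[P]\times F\times T$ for every $u\in V$. It uses three types of items:

- the *slots* $(i_u,\lambda_u)$, for $u\in V$;
- the *pairs* $\{i_u,i_v\}$, for $uv\in E$;
- the *labels* $\ell_{uv}=t_u+t_v+g_{uv}$, for $uv\in E$.

Call a copy admissible if the $i_u$ are distinct, the $\lambda_u$ are distinct, and the labels are distinct and nonzero. In a uniformly random copy, the labels of any two distinct edges are independent and uniform. The copy is therefore admissible with probability $1-o(1)$.

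A given slot, pair or label is used with probability at most $|V|/(PQ)$, $2|E|/P^2$ or $|E|/|T|$, respectively. All three bounds are at most $2|E|/P^2$.

The probability that the copy is admissible and uses two given distinct items is $O(Q^{-3})$. Indeed, two pairs fix at least three of the $i_u$. A slot and a pair fix two of the $i_u$ and one $\lambda_u$. Every other combination has probability $O(Q^{-4})$.

Form the hypergraph whose vertices are the items and whose edges are the item sets of admissible copies. It is $(|V|+2|E|)$-uniform. Weight each edge by $P^2/(2|E|)$ times the probability that the random copy is admissible and has that item set. Lemma 8 gives

$$h\ge(1-o(1))\frac{P^2}{2|E|}\tag{4}$$

admissible copies that share no item.

**The placement.** For each selected copy, each $uv\in E$ and all $x,y\in F$, put

$$\pi\big((i_u,x),(i_v,y)\big)=(\lambda_ux+\lambda_vy,\ x+y,\ \ell_{uv}).\tag{5}$$

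The formula is symmetric in the two indices. No position is assigned twice, because the pairs are distinct.

Within a block the values are distinct, because $\lambda_u\ne\lambda_v$. Different blocks have different nonzero labels. So (5) is injective and avoids zero. Since $L\le n$, it extends to a placement, and we take any extension.

**The spectrum.** Every simplex codeword has a unique expression

$$c(x,y,t)=\operatorname{tr}(a_1x+a_2y)+a_3\cdot t,\qquad a_1,a_2\in F,\ a_3\in T.$$

The first $j$ coordinates of $a_3$ form $b$. We discard the words with $a_1=0$, which make up a fraction $1/Q$.

For each vertex $u$ of each selected copy, define $\phi_u\in\mathbb R^N$, supported on $\{i_u\}\times F$, by

$$\phi_u(i_u,x)=(-1)^{\operatorname{tr}((a_1\lambda_u+a_2)x)+a_3\cdot t_u}.$$

These $h|V|$ vectors have squared norm $Q$. They are mutually orthogonal, because the slots are distinct and $a_1\ne0$. By (5), the matrix $\sqrt N\,B_\pi(c)$ agrees on all the assigned blocks with

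$$Z=\sum_{\text{copies}}\ \sum_{u,v\in V}\Gamma(b)_{uv}\,\phi_u\phi_v^T,$$

and $Z$ vanishes elsewhere.

By (4), the assigned blocks contain $2h|E|Q^2\ge(\rho^2-o(1))N^2$ entries. Inequality (1) gives

$$W(\mu_{B_\pi(c)},\mu_{Z/\sqrt N})\le\sqrt{1-\rho^2+o(1)}\le\sqrt{2\eta}+o(1).$$

By orthogonality, the spectrum of $Z/\sqrt N$ consists of $h$ copies of the spectrum of $\sqrt\rho\,\Gamma(b)/\sqrt d$, together with $N-h|V|$ zeros. Also $h|V|\ge(\rho-o(1))N$ by (4). The measure $\mu_{\Gamma(b)/\sqrt d}$ has first absolute moment at most one, so

$$W(\mu_{Z/\sqrt N},\mu_{\Gamma(b)/\sqrt d})\le(1-\sqrt\rho)+(1-\rho)+o(1)\le2\eta+o(1).$$

The two bounds add up to at most $4\sqrt\eta$ for large $N$. ∎

## Appendix B: Proof of Theorem 3

**The structured block.** Let $Q$ be a power of two with $N/4<Q\le N/2$. Since $2^m>2Q^2$, the field contains binary subspaces $U,U'$ of size $Q$ with $U\cap U'=\{0\}$, and an element $s\notin U+U'$. Index two disjoint sets of rows by $U$ and $U'$, and place $s+x+y$ at position $(x,y)\in U\times U'$. These values are distinct and nonzero. Complete the placement at random, as in Lemma 2.

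The polar form of the codeword (2) is

$$\beta(x,y)=\operatorname{tr}\big(\gamma_3(x^2y+xy^2)+\gamma_5(x^4y+xy^4)\big),$$

with $\gamma_5=0$ when $\delta=5$. We have

$$c(s+x+y)=c(s+x)+c(y)+\beta(s,y)+\beta(x,y).$$

So the sign block $R$ equals $((-1)^{\beta(x,y)})$ up to signs of rows and columns. Let $\kappa$ be the dimension of $\{x\in U:\beta(x,U')=0\}$. The nonzero eigenvalues of $RR^T$ all equal $2^\kappa Q$, and there are $2^{-\kappa}Q$ of them. Let $\widehat R$ be the symmetric $N\times N$ matrix containing $R$ and $R^T$, with zeros elsewhere. Then

$$\operatorname{Tr}\widehat R^{2l}=2\cdot2^{\kappa(l-1)}Q^{l+1}.\tag{6}$$

For nonzero $x\in U$, the binary linear map $y\mapsto x^2y+xy^2$ has kernel $\{0,x\}$. It is therefore injective on $U'$. As $\gamma_3$ is uniform, $\beta(x,\cdot)$ vanishes on $U'$ with probability $1/Q$. Hence $\mathbb E(2^\kappa-1)<1$, and

$$\mathbb P(\kappa\le1)\ge2/3.\tag{7}$$

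**Moments.** Fix a codeword with $\kappa\le1$. Let $H$ be the symmetric sign matrix with block $R$ and independent uniform signs elsewhere. Let $G$ be a symmetric matrix of independent uniform signs.

Expand $\mathbb E\operatorname{Tr}H^l-\mathbb E\operatorname{Tr}G^l$ over closed walks. A walk contributes only if the edges that it traverses an odd number of times form a nonempty subgraph of the block. This subgraph is bipartite and has even degrees. For $l\le6$ it is a single 4-cycle or 6-cycle.

Let $\Sigma_4$ and $\Sigma_6$ be the sums, over these cycles, of the products of the entries of $R$. Then

$$\mathbb E\operatorname{Tr}H^4-\mathbb E\operatorname{Tr}G^4=8\Sigma_4,\qquad \mathbb E\operatorname{Tr}H^6-\mathbb E\operatorname{Tr}G^6=12\Sigma_6+O(N)\,\Sigma_4.\tag{8}$$

The last coefficient counts the closed walks of length six whose odd edges form a given 4-cycle. It is the same for every such cycle. It is $O(N)$ because such a walk visits at most one further vertex.

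The same expansion compares $\widehat R$ with the matrix obtained by replacing $R$ with independent signs. For that matrix, the usual walk count gives expected traces $4Q^3+O(Q^2)$ and $10Q^4+O(Q^3)$. Using (6), we obtain

$$8\Sigma_4=2(2^\kappa-2)Q^3+O(N^2).$$

If $\kappa=1$, then $\Sigma_4=O(N^2)$, and the comparison of sixth moments gives

$$12\Sigma_6=-2Q^4+O(N^3).$$

Let $Y=H/\sqrt N$, and let $m_l$ be the moments of the mean measure $\bar\mu=\mathbb E\mu_Y$. By (8),

$$m_4=2-2(Q/N)^3+O(1/N)\quad\text{if }\kappa=0,$$

$$m_6=5-2(Q/N)^4+O(1/N)\quad\text{if }\kappa=1.$$

The corresponding moments of $\mu_{sc}$ are $2$ and $5$. In either case $|m_4-2|+|m_6-5|\ge1/256$ for large $N$.

The eighth moment is bounded. Indeed, $\widehat R$ has spectral norm at most $\sqrt N$. Counting walks gives $\mathbb E\operatorname{Tr}(H-\widehat R)^8\le\mathbb E\operatorname{Tr}G^8=O(N^5)$. The triangle inequality for the Schatten 8-norm then yields $m_8\le C$, with $C$ absolute.

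The measures with $m_8\le C$ and $|m_4-2|+|m_6-5|\ge1/256$ form a $W$-compact set that does not contain $\mu_{sc}$. By convexity of $W$, there is an absolute $\varepsilon_0>0$ with

$$\mathbb E\,W(\mu_Y,\mu_{sc})\ge W(\bar\mu,\mu_{sc})\ge4\varepsilon_0.$$

**Concentration.** Group the random entries on and below the diagonal by rows. Resampling one group changes $Y$ by a matrix of rank at most two and Frobenius norm at most $\sqrt8$. By (1), it changes $W(\mu_Y,\mu_{sc})$ by at most $4/N$. The Efron–Stein inequality bounds the variance of this distance by $8/N$. Thus $W(\mu_Y,\mu_{sc})\ge3\varepsilon_0$ with probability $1-o(1)$, uniformly over codewords with $\kappa\le1$.

By (7) and Lemma 2, we have $W(\mu_{B_\pi(c)},\mu_{sc})\ge2\varepsilon_0$ with probability at least $2/3-o(1)$ over $c$ and the random completion. Some completion achieves this for at least half of the codewords. Lemma 1 gives the assertion about orderings. ∎
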